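\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,bbm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbbm 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf C-MinHash:\\ The Exact Bias of Using Just One Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent C-MinHash-$(\pi,\pi)$~\citep{LL1} estimates the Jaccard similarity of two binary vectors in $D$ dimensions from $K\le D$ hashes, all generated by a single random permutation. The estimator is biased. Its mean has been known as a nested hypergeometric sum, and the evidence on the size of the bias has been numerical.

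\vspace{0.1in}

\noindent We derive a much simpler exact formula for the mean. From it we determine the worst-case bias, up to absolute constant factors, simultaneously in the dimension, the union size, the intersection size and the number of hashes. Over all data pairs, the largest bias is
\[
\Theta\big(\min\{D^{-1/2},\ K^{-1},\ (D-K+1)D^{-3/2}\}\big).
\]
It equals $(0.2456\ldots+o(1))/\sqrt D$ when $K\ll\sqrt D$, and $(1/4+o(1))/K$ when $\sqrt D\ll K\ll D$. As a consequence, starting the circulant shifts at a random offset, which costs one stored integer, lowers the worst-case bias to $\Theta(D^{-3/2})$ for every $K$.
\end{abstract}

\section{Background}

Let $\bm v,\bm w\in\{0,1\}^D$ be non-zero vectors whose supports have an intersection of size $a$ and a union of size $f$. We call them a $(D,f,a)$-pair. Their Jaccard similarity is $J=a/f$. MinHash~\citep{Broder,BCFM} estimates $J$ with $K$ independent permutations. \citet{LL2} introduced C-MinHash-$(\sigma,\pi)$, in which one permutation shuffles the data and the circulant shifts of a second permutation produce the hashes. That estimator is unbiased, and for $K>1$ and $0<J<1$ its variance is below that of MinHash. \citet{KHW} recently gave a new analysis of the two-permutation scheme, with explicit asymptotics for its variance.

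\vspace{0.1in}

\citet{LL1} proposed to let the same permutation play both roles; see also \citet{LL3}. Their main theorem (Theorem~3.1 there) expresses the collision probability of each hash of this scheme, C-MinHash-$(\pi,\pi)$, as a sum over the hash value, a six-class hypergeometric vector and a coordinate. They remarked that the bias vanishes as $D\to\infty$ with $a$ and $f$ fixed, and their experiments showed it to be small and to shrink with $K$. To our knowledge, this is still the strongest published result on the bias. It does not say how large the bias can be, or how fast it decays with $K$.

\vspace{0.1in}

In this paper we answer both questions with matching upper and lower bounds (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:global}). They rest on a new exact formula (Theorem~\ref{thm:exact}), which also gives explicit bounds in every dimension $D\ge3$ (Theorem~\ref{thm:explicit}).

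\vspace{0.1in}

Our starting point is that each hash is a MinHash under the \emph{square} of a uniform permutation. Descents and inversions of such squares were studied by \citet{AG} and \citet{CY}, and the two-point computations of the latter cover the case $f=2$ of our formula. For general $f$ we use a known identity that counts the square roots of a permutation by signed matchings. It comes from the Gelfand model of the symmetric group~\citep{IRS,KV,APR}.

\section{Review of MinHash and C-MinHash}

Indices are taken modulo $D$, with representatives in $[D]=\{1,\dots,D\}$. For a permutation $\pi$ of $[D]$, its shift is $\pi_{\to k}(i)=\pi(i-k)$. The three schemes use the following hashes, for $1\le k\le K\le D$:
\begin{align*}
\text{MinHash:}\quad &h_k(\bm v)=\min_{i:v_i=1}\pi_k(i),\\
\text{C-MinHash-}(\sigma,\pi):\quad &h_k(\bm v)=\min_{i:v_i=1}\pi_{\to k}(\sigma(i)),\\
\text{C-MinHash-}(\pi,\pi):\quad &h_k(\bm v)=\min_{i:v_i=1}\pi_{\to k}(\pi(i)).
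\end{align*}
Here $\pi_1,\dots,\pi_K,\sigma,\pi$ are independent and uniform. From now on $h_k$ refers to the last scheme, and
\[
\one_k=\one\{h_k(\bm v)=h_k(\bm w)\},\qquad \hat J_{\pi,\pi}=\frac1K\sum_{k=1}^K\one_k .
\]

\begin{definition}[\citealp{LL1}]
The \textbf{location vector} of a pair marks coordinate $i$ with ``$O$'', ``$\times$'' or ``$-$'' according as $v_i+w_i$ is $2$, $1$ or $0$. The three classes of coordinates are $\cB_1,\cB_2,\cB_3$.
\end{definition}

We write $U=\cB_1\cup\cB_2$. A hash collides exactly when the minimum over $U$ is attained in $\cB_1$. The estimator has no error if $J\in\{0,1\}$, so we assume $0<a<f$, and also $D\ge3$. Put
\[
b=f-a,\qquad z=D-f,\qquad a_*=\min\{a,b\},\qquad \mu=\min\{a,b,z\}.
\]
Note that $J(1-J)\le a_*/f\le 2J(1-J)$. We use $(n)_r=n(n-1)\cdots(n-r+1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

\section{C-MinHash-$(\pi,\pi)$: The Exact Mean and the Worst-Case Bias}

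\begin{definition}
Let $\tau$ be a uniform permutation of $[N]$, and let $S,V\subseteq[N]$ satisfy $|S|=\phi$, $|V|=n$ and $|S\cap V|=t$. The \textbf{avoidance probabilities} are
\[
q(N,\phi,n)=P[\tau(S)\cap V=\emptyset]=\binom{N-n}{\phi}\Big/\binom N\phi,\qquad
Q(N,\phi,n,t)=P[\tau^2(S)\cap V=\emptyset].
\]
Each is set to $0$ when no sets with the indicated sizes exist.
\end{definition}

By relabelling, $Q$ depends only on the four sizes. It can be computed by a two-term recursion.

\begin{lemma}\label{lem:Q}
Suppose that such sets $S,V$ exist. Then $Q=q$ if $N\le1$, and for $N\ge2$,
\begin{align}
Q(N,\phi,n,t)=q(N,\phi,n)&+\frac{(\phi-t)(n-t)}{(N)_2}\,Q(N-2,\phi-1,n-1,t)\nonumber\\
&-\frac{t(N-\phi-n+t)}{(N)_2}\,Q(N-2,\phi-1,n-1,t-1).\label{eq:rec}
\end{align}
Moreover, $Q(N,\phi,n,t)\le q(N,\phi,\max\{n-1,0\})$.
\end{lemma}

\begin{theorem}[Exact mean]\label{thm:exact}
Fix $k$ and shift the location vector circulantly by $k$, so that coordinate $i$ moves to position $i+k$. In the shifted vector, let $a_j$ and $b_j$ count the ``$O$'' and ``$\times$'' among the first $j$ positions. Put $t_j=a_j+b_j$ and $e_j=t_j-t_{j-1}$. Let $\chi(x,j,y)$ be $+1$ if the symbols at $x,j,y$ form a cyclic rotation of $(O,\times,-)$, let it be $-1$ if they form a cyclic rotation of $(\times,O,-)$, and let it be $0$ otherwise. Then $\E[\one_k]=J+M_k+T_k$, where
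\begin{align*}
M_k&=\frac1{(D)_2}\sum_{j=1}^{D-1}(b\,a_j-a\,b_j)\,Q(D-2,f-2,j-1,t_j-1),\\
T_k&=\frac1{(D)_3}\sum_{1\le x<j<y\le D}\chi(x,j,y)\,Q(D-3,f-2,j-2,t_{j-1}-e_x).
\end{align*}
\end{theorem}

Both results are proved in Appendix~\ref{app:exact}. For each $j$, only two values of $Q$ occur in $T_k$, and their coefficients can be read from the symbol counts on the two sides of $j$. After tabulating $Q$ by~\eqref{eq:rec}, one therefore obtains $\E[\hat J_{\pi,\pi}]$ with $O(Df^2+KD)$ arithmetic operations in total.

\vspace{0.1in}

For example, let $f=2$ and let the ``$\times$'' lie $d$ positions after the ``$O$'' in the shifted vector. Then
\[
\E[\one_k]=\frac12+\frac d{(D)_2}+\frac{D-2d}{(D)_3}.
\]
At $d=1$ this recovers the expected number $\frac{D-1}2-\frac2D$ of descents of a random square~\citep{CY}. In general, since $Q$ is a probability with a simple upper bound, the formula leads directly to explicit estimates (Appendix~\ref{app:explicit}).

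\begin{theorem}[Explicit bound]\label{thm:explicit}
For every $(D,f,a)$-pair and every $K\le D$,
\[
\big|\E[\hat J_{\pi,\pi}]-J\big|\le\min\Big\{\frac{5a_*}{2D},\ \frac4f,\ \frac{5a_*}{fK}\Big\}\le\min\Big\{\sqrt{\frac5D},\ \frac5{2K}\Big\}.
\]
\end{theorem}

Let $B(D,f,a,K)$ be the maximum of $|\E[\hat J_{\pi,\pi}]-J|$ over all $(D,f,a)$-pairs, and let $B(D,K)$ be its maximum over $f$ and $a$. Our main result determines the first quantity for all values of $f$, $a$ and $K$.

\begin{theorem}[Worst-case bias]\label{thm:sharp}
There is an absolute constant $D_0$ such that, for all $D\ge D_0$, $0<a<f\le D$ and $1\le K\le D$, with $L=\min\{K,D-K\}$,
\[
B(D,f,a,K)\ \asymp\ \frac1K\min\Big\{\frac{a_*L}{D},\ \frac Lf,\ \frac{a_*}f\Big\}+\frac{\mu}{D\max\{D,f^2\}} .
\]
\end{theorem}

\begin{corollary}\label{cor:global}
For $D\ge D_0$ and $K\le D$,
\[
B(D,K)\asymp\min\{D^{-1/2},\ K^{-1},\ (D-K+1)D^{-3/2}\}.
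\]
Furthermore, as $D\to\infty$:
\begin{enumerate}
\item[(i)] If $K/\sqrt D\to0$, then $\displaystyle\sqrt D\,B(D,K)\to\frac2{3\sqrt3}\max_{y>0}\frac{1-e^{-y}}{\sqrt y}=0.2456\ldots$
\item[(ii)] If $K/\sqrt D\to\infty$ and $K/D\to0$, then $K\,B(D,K)\to1/4$.
\end{enumerate}
\end{corollary}

The proofs are in Appendices~\ref{app:sharp} and~\ref{app:cor}. These results quantify the averaging effect observed by \citet{LL1}, and show that it has three phases in the worst case. While $K\ll\sqrt D$, more hashes do not reduce the bias, even in the leading constant. The constant is attained by pairs with $J=1/3$ and $f\asymp\sqrt D$. After that the bias decays like $1/K$. During the last $\sqrt D$ shifts it falls by a further factor of order $\sqrt D$, because the leading terms of the $D$ hashes cancel exactly. A bias of order $D^{-3/2}$ survives even the full cycle.

\section{Further Bias Reduction with a Random Start}

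The cancellation over the full cycle is available for every $K$. It suffices to choose at random where the shifts begin, as in Algorithm~\ref{alg:rs}. Let $\hat J_{\rm rs}$ be the fraction of its $K$ hashes that collide.

\begin{algorithm}[h]
\textbf{Input:} $\bm v\in\{0,1\}^D$; a uniform permutation $\pi$ and an independent uniform $k_0\in[D]$, both shared by all data vectors.

\vspace{0.05in}
\textbf{Output:} $\min_{i:v_i=1}\pi_{\to(k_0+k)}(\pi(i))$, for $k=1,\dots,K$.
\caption{C-MinHash-$(\pi,\pi)$ with a random start}\label{alg:rs}
\end{algorithm}

\begin{theorem}\label{thm:rs}
For $D\ge D_0$ and every $K\le D$, the largest absolute bias of $\hat J_{\rm rs}$ over $(D,f,a)$-pairs is $\asymp\mu/(D\max\{D,f^2\})$. Over all pairs it is $\asymp D^{-3/2}$. The largest mean square error of $\hat J_{\rm rs}$ over $(D,f,a)$-pairs is at most that of $\hat J_{\pi,\pi}$ with the same $K$.
\end{theorem}

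For $K\le\sqrt D$, one extra integer thus reduces the worst-case bias by a factor of order $D$. The proof is in Appendix~\ref{app:cor}.

\section{Conclusion}

The mean of C-MinHash-$(\pi,\pi)$ has a short exact expression, and its worst-case bias is now known up to constant factors in all four parameters. This gives a proof, with sharp rates, of the empirical finding of \citet{LL1} that the bias is small. The analysis also shows that a random starting shift brings the bias down to order $D^{-3/2}$ without a second permutation.

\appendix

\section{Proofs of Lemma~\ref{lem:Q} and Theorem~\ref{thm:exact}}\label{app:exact}

Throughout the appendices, $c_i$ equals $1-J$ on $\cB_1$, $-J$ on $\cB_2$ and $0$ on $\cB_3$. Thus $\sum_ic_i=0$.

\subsection{An Expansion in Matchings}

A matching of $[N]$ is a set of disjoint pairs, possibly empty. We use the following identity \citep[Theorem~1.2 and Section~3]{APR}: for every permutation $\rho$ of $[N]$,
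\[
\#\{\tau:\tau^2=\rho\}=\sum_{\text{matchings }\mathcal M:\ \rho(\mathcal M)=\mathcal M}(-1)^{\#\{\{x<y\}\in\mathcal M\,:\ \rho(x)>\rho(y)\}}.
\]
Multiply by $F(\rho)/N!$, for any function $F$, and sum over $\rho$. This gives
\begin{equation}\label{eq:match}
\E[F(\tau^2)]=\sum_{0\le m\le N/2}\frac1{(N)_{2m}}\sum_{P_1,\dots,P_m}\Delta,\qquad
\Delta=\sum_{\eta\in\{0,1\}^m}(-1)^{|\eta|}\,\E[F(\rho_\eta)].
\end{equation}
The inner sum is over sequences of disjoint pairs $P_s=\{x_s<y_s\}$. The random permutation $\rho_\eta$ maps $P_s$ onto $P_{\omega(s)}$, reversing the order exactly when $\eta_s=1$, where $\omega$ is a uniform permutation of $[m]$. On the unpaired points it is an independent uniform permutation.

Given a set $U$, put $\delta_s=\one_U(y_s)-\one_U(x_s)$. For disjoint sets $\cL,\cR$, define
\[
W_m(\cL,\cR)=\sum\prod_{s=1}^m\delta_s,
\]
summed over distinct $x_1,\dots,x_m\in\cL$ and distinct $y_1,\dots,y_m\in\cR$. We also write it as $W_m(t,l,u,r)$, where $t,l$ count the points of $\cL$ inside and outside $U$, and $u,r$ do the same for $\cR$. It is $0$ if a count is negative. Up to normalization these are the classical Hahn polynomials. We need two standard identities:
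\begin{align}
W_m(t,l,u,r)&=lu\,W_{m-1}(t,l-1,u-1,r)-tr\,W_{m-1}(t-1,l,u,r-1)\quad(m\ge1),\label{eq:W1}\\
(l+r-m)W_m(t,l,u,r)&=r\,W_m(t,l,u+1,r-1)+l\,W_m(t+1,l-1,u,r).\label{eq:W2}
\end{align}
Summing over $(x_1,y_1)$ proves~\eqref{eq:W1}. For~\eqref{eq:W2}, fix the pairs and sum $\prod_s\delta_s$ over the $l+r$ ways of adding one point to $U$. If the original product is non-zero, then $m$ additions make it vanish and the others leave it unchanged. If it is zero, it can become non-zero only by adding an end of a pair disjoint from $U$, and the two ends cancel.

\subsection{Proof of Lemma~\ref{lem:Q}}

Take $S=U$, $V=[n]$ and $F(\rho)=\one\{\rho(U)\cap[n]=\emptyset\}$ in~\eqref{eq:match}. Given $\omega$, this indicator has one factor for each pair and one for the unpaired points. The signed sum over $\eta_s$ of the factor for $P_s$ is $\delta_s\one\{x_{\omega(s)}\le n<y_{\omega(s)}\}$. Hence
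\begin{equation}\label{eq:Qseries}
Q(N,\phi,n,t)=\sum_{0\le m\le N/2}\frac{q(N-2m,\phi-m,n-m)}{(N)_{2m}}\,W_m(t,\,n-t,\,\phi-t,\,N-\phi-n+t).
\end{equation}
Applying~\eqref{eq:W1} to the terms with $m\ge1$ gives~\eqref{eq:rec}.

The upper bound is trivial if $n\le1$, $\phi=0$ or $\phi+n>N$. Otherwise, drop the negative term of~\eqref{eq:rec} and use induction on $N$. Since $(N)_2\binom{N-2}{\phi-1}=\phi(N-\phi)\binom N\phi$ and $n\le N-\phi$, we get
\[
\binom N\phi Q(N,\phi,n,t)\le\binom{N-n}\phi+\frac n{N-\phi}\binom{N-n}{\phi-1}\le\binom{N-n+1}\phi .
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

The permutation $\tau=\pi_{\to k}$ is uniform, and $\pi_{\to k}(\pi(i))=\tau^2(i+k)$. In this proof only, let $U$ and $c$ refer to the shifted location vector. Then $\E[\one_k]-J=\E[F(\tau^2)]$, where $F(\rho)=c_i$ for the point $i\in U$ that minimizes $\rho(i)$. We call this point the winner.

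Apply~\eqref{eq:match} with $N=D$. The term $m=0$ vanishes. For $m\ge1$, let $X=\max_sx_s$ and $Y=\min_sy_s$. Let $Z$ be the smallest image of an unpaired point of $U$, with $Z=\infty$ if there is none.

If some $P_s$ is disjoint from $U$, then $F$ does not depend on $\eta_s$, so $\Delta=0$. If two pairs lie inside $U$, reversing them does not change which pair, if any, contains the winner. Then $F$ depends on at most one of the two reversals, and again $\Delta=0$. Two cases remain.

\vspace{0.1in}
\noindent\textbf{Case 1: every pair has exactly one point of $U$.} Let $\zeta_s\in P_s$ be the position that receives a point of $U$. For fixed $\omega$ we may sum over $\zeta$ in place of $\eta$, with
\[
(-1)^{|\eta|}=(-1)^{\#\{s:\ \zeta_s=x_s\}}\prod_s\delta_s.
\]
Put $c_P=\sum_s(c_{x_s}+c_{y_s})$. If $m<f$, the mean of $F$ given $\zeta$ and $Z$ is $c_P/m$ when $\min_s\zeta_s<Z$, and $-c_P/(f-m)$ otherwise. The signed sum over $\zeta$ of a constant is $0$, and that of $\one\{\min_s\zeta_s>Z\}$ is $\one\{X<Z<Y\}$. Therefore
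\[
\Delta=-\frac{f\,c_P}{m(f-m)}\,P[X<Z<Y]\prod_s\delta_s .
\]
If $m=f$, the mean of $F$ given $\zeta$ is constant, and $\Delta=0$.

\vspace{0.1in}
\noindent\textbf{Case 2: one pair lies inside $U$, and every other pair has exactly one point of $U$.} Here $m\le f-1$. Say $P_1\subseteq U$, and define $\zeta_s$ as above for $s\ne\omega(1)$. The signed sum over $\eta_1$ is $c_{x_1}-c_{y_1}$ if $x_{\omega(1)}$ is smaller than $Z$ and than all these $\zeta_s$. It is $0$ otherwise. The signed sum over the $\zeta_s$ then imposes $x_s<x_{\omega(1)}<y_s$ for all $s\ne\omega(1)$. This means that $X<Y$ and $x_{\omega(1)}=X$, and the latter event has probability $1/m$. Hence
\[
\Delta=\frac{c_{x_1}-c_{y_1}}m\,\one\{X<Y\}\,P[Z>X]\prod_{s\ne1}\delta_s .
\]

\noindent\textbf{Combining the cases.} Fix $1\le m\le\min\{f-1,D/2\}$ and $j\in[D]$. Let $\cL=\{1,\dots,j-1\}$ and $\cR=\{j+1,\dots,D\}$, with counts $t,l,u,r$ as above. Let $c_\cL,c_\cR$ be the sums of $c$ over these sets. Define
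\[
\beta=\frac{q(D-2m,f-m-1,j-m)}{(D)_{2m}},\qquad \gamma=\frac{q(D-2m-1,f-m-1,j-m-1)}{(D)_{2m+1}},
\]
with $\gamma=0$ if $2m=D$, and
\[
W^0=W_{m-1}(t-1,l,u-1,r),\quad W^1=W_{m-1}(t-1,l,u,r-1),\quad W^2=W_{m-1}(t,l-1,u-1,r).
\]

In Case 1, when $X<j<Y$, we have $P[Z=j]=(f-m)(D)_{2m}\gamma$. By symmetry in $s$ we may replace $c_P/m$ by $c_{x_1}+c_{y_1}$ in the sum over pairs. So the part of~\eqref{eq:match} with $Z=j$ is
\begin{equation}\label{eq:case1}
\gamma f\,(r\,c_\cL W^1-l\,c_\cR W^2).
\end{equation}

In Case 2, the $m$ choices of the pair inside $U$ cancel the factor $1/m$. Write $\one\{X=j<Y\}=\one\{X\le j<Y\}-\one\{X<j<Y\}$. The sum of $c_x-c_y$ over $x,y\in U$ with $x\le j<y$ is $b\,a_j-a\,b_j$. So the part of~\eqref{eq:match} with $X=j$ is
\begin{equation}\label{eq:case2}
\beta\,(b\,a_j-a\,b_j)\,W_{m-1}(t_j-1,\,j-t_j,\,u-1,\,r)-\beta\,(u\,c_\cL-t\,c_\cR)W^0 .
\end{equation}
By~\eqref{eq:Qseries}, the first term of~\eqref{eq:case2} sums over $m$ and $j$ to $M_k$.

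The product $(u\,c_\cL-t\,c_\cR)W^0$ vanishes unless $m<j\le D-m$. In that range, the formula for $q$ gives $\beta=(z-m+1)\gamma$, both sides being $0$ if $m>z$. We also have
\[
z=l+r+1-e_j,\qquad f=t+u+e_j,\qquad c_\cL+c_\cR=-c_j .
\]
If $t,u\ge1$, then~\eqref{eq:W2} gives $(l+r-m+1)W^0=rW^1+lW^2$. If $tu=0$, then $u\,c_\cL-t\,c_\cR=0$. In either case, \eqref{eq:case1} and the second term of~\eqref{eq:case2} add up to $\gamma$ times
\begin{align*}
&f(r\,c_\cL W^1-l\,c_\cR W^2)-(u\,c_\cL-t\,c_\cR)\big(rW^1+lW^2+(1-e_j)W^0\big)\\
&\quad=r(e_jc_\cL-t\,c_j)W^1+l(u\,c_j-e_jc_\cR)W^2+(1-e_j)(t\,c_\cR-u\,c_\cL)W^0\\
&\quad=\sum_{x\in\cL,\ y\in\cR}\chi(x,j,y)\,W_{m-1}(\cL\setminus\{x\},\cR\setminus\{y\}).
\end{align*}
For the last step, note that $\chi(x,j,y)=0$ unless exactly one of the three points is outside $U$. It equals $c_x-c_j$, $c_j-c_y$ or $c_y-c_x$ when that point is $y$, $x$ or $j$, respectively. By~\eqref{eq:Qseries} again, multiplying by $\gamma$ and summing over $m$ and $j$ gives $T_k$.\qed

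\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

Summing binomial coefficients gives $\sum_nq(N,\phi,n)=\frac{N+1}{\phi+1}$ and $\sum_n(n+1)q(N,\phi,n)=\frac{(N+2)_2}{(\phi+2)_2}$. Hence the upper bound $\bar Q_n=q(N,\phi,\max\{n-1,0\})$ of Lemma~\ref{lem:Q} satisfies
\begin{equation}\label{eq:sums}
\sum_{n\ge0}\bar Q_n\le\frac{2(N+1)}{\phi+1},\qquad \sum_{n\ge0}(n+1)\bar Q_n\le\frac{3(N+2)_2}{(\phi+2)_2}.
\end{equation}
We also use $ab\le a_*(f-1)$.

Both $b\,a_j$ and $a\,b_j$ lie between $0$ and $\min\{ab,(f-1)j\}$, and each sums to $abj$ over the $D$ shifts. So~\eqref{eq:sums} gives
\[
|M_k|\le\min\Big\{\frac{2a_*}D,\frac3f\Big\},\qquad \Big|\sum_{k\le K}M_k\Big|\le\frac{3ab}{(f)_2}\le\frac{3a_*}f .
\]

If $z=0$ then $T_k=0$, so let $z\ge1$. Exactly $abz\le a_*(D-1)^2/4$ triples have $\chi\ne0$, whence $|T_k|\le a_*/(2D)$. There are $\binom D3$ triples in all, and at most $(j-1)(D-2)$ have middle point $j$. Thus $|T_k|\le\min\{1/6,\,3/(f)_2\}\le1/f$. Finally, a given triple of coordinates has its middle point at position $j$ for at most three shifts. Using $3fz\le(D)_2$,
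\[
\sum_{k=1}^D|T_k|\le\frac{3abz}{(D)_3}\cdot\frac{2(D-2)}{f-1}\le\frac{6a_*z}{(D)_2}\le\frac{2a_*}f .
\]
Adding the bounds proves the first inequality of the theorem. The second follows from $a_*\le f/2$.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Assume $D\ge8$, and write
\[
\ell=\frac Df,\qquad \eps=\frac{\min\{f,\ell\}}D\in[D^{-1},D^{-1/2}],\qquad \Lambda(L)=\min\Big\{\frac{a_*L}D,\frac Lf,\frac{a_*}f\Big\}.
\]
The claim is that $B(D,f,a,K)\asymp\Lambda(L)/K+\eps\mu/(fD)$. We will often use
\begin{equation}\label{eq:qbounds}
1-\phi n/N\le q(N,\phi,n)\le(1-n/N)^\phi\le e^{-\phi n/N}.
\end{equation}

\subsection{The Leading Term and the Remainder}

For a given $k$, put $C_j=\sum_{x\le j}c_{x-k}$, so that $b\,a_j-a\,b_j=fC_j$. Let $g(x)=q(D-1,f-1,x-1)$ for $x\in[D]$. This function is non-increasing, and
\begin{equation}\label{eq:g}
\sum_{x\le n}g(x)=\ell\,\big(1-q(D,f,n)\big),\qquad \sum_{x\le D}g(x)=\ell .
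\end{equation}
Apply~\eqref{eq:rec} once in $M_k$. Since $\sum_{j\ge x}q(D-2,f-2,j-1)=\frac{D-1}{f-1}g(x)$, we obtain $\E[\one_k]-J=A_k+R_k$, where
\begin{align}
A_k&=\frac f{(f-1)D}\sum_ic_i\,g(i+k),\nonumber\\
R_k&=T_k+\frac f{(D)_4}\sum_jC_j\Big[(f-1-t_j)(j-t_j)\,Q(D-4,f-3,j-2,t_j-1)\nonumber\\
&\hspace{1.5in}-(t_j-1)(z-j+t_j)\,Q(D-4,f-3,j-2,t_j-2)\Big].\label{eq:R}
\end{align}
Let $\tilde R_k$ be obtained from $R_k$ by replacing every $Q(N,\phi,n,t)$, including those in $T_k$, by $q(N,\phi,n)$.

\begin{lemma}\label{lem:rem}
For every pair,
\[
|R_k|\lesssim\eps\min\Big\{\frac{a_*}D,\frac1f\Big\},\qquad \sum_{k=1}^D|R_k|\lesssim\frac{\eps\mu}f,\qquad \sum_{k=1}^D|R_k-\tilde R_k|\lesssim\frac{\eps^2\mu}f .
\]
\end{lemma}

\begin{proof}
Let $\theta_j=(1+j/\ell)e^{-j/\ell}\le1$. Then $\sum_jj^p\theta_j\lesssim\ell^{p+1}$ for $p=0,1,2$, and $\min\{f,j\}\le\eps D(1+j/\ell)$.

Consider a value of $Q$ that occurs in $R_k$ with index $j$ and a non-zero coefficient. Both it and the two values that~\eqref{eq:rec} produces from it have $\phi\ge f-4$ and $n\ge j-3$. By Lemma~\ref{lem:Q} and~\eqref{eq:qbounds}, all three are at most $e^{8-j/\ell}$. The two coefficients in~\eqref{eq:rec} are $\lesssim\min\{f,j\}/D$. Hence $Q\lesssim\theta_j$ and $|Q-q|\lesssim\eps\theta_j$.

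Let $\|R_k\|$ be obtained from $R_k$ by replacing each coefficient by its absolute value and each $Q$ by $\theta_j$. All three claims follow once the first two bounds are proved for $\|R_k\|$. We treat its two parts separately.

\vspace{0.05in}
\emph{The sum over $j$ in~\eqref{eq:R}.} This part is $\lesssim fD^{-4}\sum_j|C_j|H_j\theta_j$, where $H_j=f(j-t_j)+zt_j$. We have
\[
|C_j|\le\min\{a_*,j\},\quad \sum_k|C_j|\le2a_*j,\quad H_j\le2\eps D^2(1+j/\ell),\quad \sum_kH_j=2fzj .
\]
For one $k$, the first and third facts give the bound $\eps fD^{-2}\min\{a_*\ell,\ell^2\}=\eps\min\{a_*/D,1/f\}$. For the sum over $k$, the second and third give $\eps a_*/f$. The first and fourth give $f^2z\ell^3/D^4=z/(fD)\le\eps z/f$. So the sum over $k$ is $\lesssim\eps\mu/f$.

\vspace{0.05in}
\emph{The term $T_k$.} This part is $\lesssim D^{-3}\sum_jn_j\theta_j$, where $n_j\le jD$ counts the triples with middle point $j$ and $\chi\ne0$. There are $abz\le\mu fD$ triples with $\chi\neq0$, and each contains one of the $\mu$ points of the smallest class. The triples through any one position have total weight $\lesssim D\ell$, whether that position plays the role of $x$, $j$ or $y$. So this part is
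\[
\lesssim D^{-3}\min\{\mu fD,\ \mu D\ell,\ D\ell^2\}=\min\{\eps\mu/D,\ f^{-2}\}\le\eps\min\{\mu/D,\ 1/f\}.
\]
The last step holds because $\eps=1/f$ if $f^2\ge D$, and $\mu/D\le1/f$ otherwise. Also $\sum_kn_j\le3\min\{abz,\mu jD\}$, by counting triples of coordinates or triples of positions. Hence the sum over $k$ is $\lesssim D^{-3}\min\{\mu fD\ell,\ \mu D\ell^2\}=\eps\mu/f$.
\end{proof}

\subsection{The Extremes of the Leading Term}

\begin{lemma}\label{lem:lead}
The maximum of $|\sum_{k\le K}A_k|$ over $(D,f,a)$-pairs is at most $\Lambda(L)$, and is $\gtrsim\Lambda(L)$.
\end{lemma}

\begin{proof}
We have $\sum_{k=1}^DA_k=0$, and rotating the pair rotates the sequence $(A_k)$. So we may assume $1\le K=L\le D/2$. Let $\Gamma(i)=\sum_{k=1}^Lg(i+k)$. Then
\begin{equation}\label{eq:S}
\sum_{k\le L}A_k=\frac f{(f-1)D}\sum_ic_i\Gamma(i)=\frac{ab}{(f-1)D}\Big(\frac1a\sum_{i\in\cB_1}\Gamma(i)-\frac1b\sum_{i\in\cB_2}\Gamma(i)\Big).
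\end{equation}
Since $0\le\Gamma\le\min\{L,\ell\}$ and $\sum_i\Gamma(i)=L\ell$, both averages lie between $0$ and $\min\{L,\ell,L\ell/a_*\}$. This gives the upper bound.

The mean of $\Gamma$ over $[D]$ is $L/f$. We claim that there is a set $I$ with $|I|\gtrsim\max\{L,\ell\}$ on which $\Gamma-L/f\gtrsim\min\{L,\ell\}$.

If $L\le\ell/8$, take $I=\{0,\dots,\lfloor\ell/8\rfloor\}$. By~\eqref{eq:qbounds}, $g(x)\ge3/4$ for $x\le\ell/4$. Hence $\Gamma-L/f\ge L/4$ on $I$.

If $L>\ell/8$, take $I=\{-\lfloor L/8\rfloor,\dots,0\}$ and put $\xi=L/D\in[\frac1{8f},\frac12]$. By~\eqref{eq:qbounds} and~\eqref{eq:g}, on $I$ we have
\[
\Gamma-L/f\ge\ell\,\big[1-(1-7\xi/8)^f-\xi\big]\ge\ell/25.
\]
Indeed, the bracket is concave in $\xi$, and at the two endpoints it is at least $1-e^{-7/64}-\frac1{16}$ and $\frac12-(\frac9{16})^2$. Both exceed $1/25$. The claim follows.

Exchanging $\cB_1$ and $\cB_2$ negates $c$, so assume $a=a_*$. Put a set $I_0\subseteq I$ of size $\min\{a,|I|\}$ into $\cB_1$, and arrange all remaining symbols uniformly at random. Then $\E[c_i]$ is constant outside $I_0$, and $\sum_ic_i=0$ gives
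\[
\E\sum_ic_i\Gamma(i)=\frac{(1-J)D}{D-|I_0|}\sum_{i\in I_0}\Big(\Gamma(i)-\frac Lf\Big)\gtrsim\min\{a_*,\max\{L,\ell\}\}\min\{L,\ell\}=D\Lambda(L).
\]
Some arrangement attains at least this expectation.
\end{proof}

\subsection{The Bias That Survives the Full Cycle}

\begin{lemma}\label{lem:full}
For all sufficiently large $D$, uniformly in $f$ and $a$, we have $B(D,f,a,D)\gtrsim\eps\mu/(fD)$.
\end{lemma}

\begin{proof}
We may assume $z\ge1$. For $1\le d<D$, let $G(d)=q(D-2,f-1,d-1)$ and $\kappa(d)=G(d)-G(D-d)$. With $\kappa(0)=0$, this is an odd function modulo $D$. Define
\[
\Omega(\cS,\cS')=\sum_{i\in\cS,\ i'\in\cS'}\kappa(i'-i).
\]

\noindent\textbf{Step 1: reduction to $\Omega$.} Since $\sum_kA_k=0$, Lemma~\ref{lem:rem} shows that $D$ times the bias at $K=D$ is $\sum_k\tilde R_k+O(\eps^2\mu/f)$. Note that $\sum_kC_j=\sum_kc_{j-k}=0$ for each $j$.

In $\tilde R_k$, the bracket of~\eqref{eq:R} becomes
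\[
q(D-4,f-3,j-2)\,\big[(f-2)(j-1)-(D-2)(t_j-1)\big].
\]
Its contribution to $\sum_k\tilde R_k$ is therefore a combination, with coefficients depending only on $D,f,j$, of the sums
\[
\sum_kC_jt_j=\sum_{i,i'\in U}c_i\,\#\{k:\ i+k\in[j],\ i'+k\in[j]\}.
\]
The count is an even function of $i'-i$. So this contribution is unchanged when the pair is reflected by $i\mapsto-i$.

Next, $\chi(x,j,y)$ is the determinant with rows $(c_{p-k},e_p,1)$ for $p=x,j,y$. By multilinearity and row operations, for fixed $j$,
\begin{align*}
\sum_{x<j<y}\chi(x,j,y)&=\det\begin{pmatrix}C_{j-1}&t_{j-1}&j-1\\ c_{j-k}&e_j&1\\0&f&D\end{pmatrix}\\
&=D\sum_{x<j}(c_{x-k}e_j-c_{j-k}e_x)-fC_{j-1}+f(j-1)c_{j-k}.
\end{align*}
The last two terms sum to zero over $k$. The summand $c_{x-k}e_j-c_{j-k}e_x$ is $+1$ if the symbols at $(x,j)$ are $(O,\times)$, is $-1$ if they are $(\times,O)$, and is $0$ otherwise. If $i'-i\equiv d$ with $1\le d<D$, then for each $j>d$ exactly one shift puts $i'$ at $j$ with $i$ before it. No shift does so for $j\le d$. Since $\sum_{j>d}q(D-3,f-2,j-2)=\frac{D-2}{f-1}G(d)$, the triples contribute
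\[
\frac{\Omega(\cB_1,\cB_2)}{(D-1)(f-1)}
\]
to $\sum_k\tilde R_k$. This contribution changes sign under reflection. Comparing any pair with its reflection gives
\begin{equation}\label{eq:odd}
D\cdot B(D,f,a,D)\ge\frac{|\Omega(\cB_1,\cB_2)|}{Df}-O(\eps^2\mu/f).
\end{equation}
As $\eps\le D^{-1/2}$, it remains to find a pair with $|\Omega(\cB_1,\cB_2)|\gtrsim\mu\eps D=\mu\min\{f,\ell\}$.

\vspace{0.1in}
\noindent\textbf{Step 2: a partial arrangement suffices.} The form $\Omega$ is antisymmetric and $\Omega(\cS,[D])=0$. Hence $\Omega(\cB_1,\cB_2)=\Omega(\cB_2,\cB_3)=\Omega(\cB_3,\cB_1)$, and we may work with the two smallest classes $\cS,\cS'$, of sizes $\mu\le\nu$.

Take disjoint sets $\cS_0,\cS_0'$ of sizes at most $\mu$ and $\nu$. Put them into $\cS$ and $\cS'$, and fill the set $\mathcal Y$ of other coordinates uniformly at random with the remaining symbols. Let $\alpha,\alpha'$ be the fractions of $\mathcal Y$ that go to $\cS,\cS'$. Pairs within $\mathcal Y$ contribute zero in expectation, and $\Omega(\cS_0,\mathcal Y)=\Omega(\mathcal Y,\cS_0')=-\Omega(\cS_0,\cS_0')$. Thus
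\[
\E[\Omega(\cS,\cS')]=(1-\alpha-\alpha')\,\Omega(\cS_0,\cS_0').
\]
The largest class lies in $\mathcal Y$, so $1-\alpha-\alpha'\ge1/3$. It suffices to achieve $\Omega(\cS_0,\cS_0')\gtrsim\mu\min\{f,\ell\}$.

\vspace{0.1in}
\noindent\textbf{Step 3: the construction.} Set
\[
h=\max\Big\{1,\Big\lfloor\frac{\min\{f,\ell\}}8\Big\rfloor\Big\},\quad p=\min\{\mu,h\},\quad n=\max\Big\{1,\Big\lfloor\frac\mu{200h}\Big\rfloor\Big\},\quad\lambda=\lceil10\ell\rceil.
\]
Then $\min\{f,\ell\}/16\le h\le\ell$ and $np\ge\mu/400$. A block consists of $p$ consecutive points of $\cS_0$ followed immediately by $h$ consecutive points of $\cS_0'$. Place $n$ blocks, starting at $1,1+\lambda,\dots,1+(n-1)\lambda$.

We check that this is possible. If $h\ge2$, then $\ell\ge16$, so $\cB_3$ is the largest class and $\nu\ge f/2\ge h$. Thus $h\le\nu$ always holds, which settles $n=1$. If $n\ge2$, then $f\ge\mu\ge400h\ge25\min\{f,\ell\}$, so the minimum is $\ell$. Then $\lambda\le11\ell\le176h$, and $np\le nh\le n\lambda\le\mu$, as required.

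Within a block, the differences $d=i'-i$ lie between $1$ and $2h-1$. We have $G(d)\ge3/4$ for these $d$. This is clear if $h=1$, and otherwise~\eqref{eq:qbounds} and $\ell\ge16$ give $G(d)\ge1-2h/\ell$. Also $G(d)+G(D-d)\le1$, because a non-empty set cannot avoid both a set and its complement. So $\kappa(d)\ge1/2$ within a block.

Between blocks we use $\kappa(i'-i)\ge-G(i-i')$ and $G(d)\le e^{-(d-1)/(2\ell)}$. If $i'$ is in the $s$-th block preceding that of $i$ around the circle, then $d=(i-i')\bmod D$ satisfies $d-1\ge s\lambda-2h\ge8s\ell$. Altogether,
\[
\Omega(\cS_0,\cS_0')\ge nph\Big(\frac12-\sum_{s\ge1}e^{-4s}\Big)\gtrsim\mu\min\{f,\ell\}.\qedhere
\]
\end{proof}

\subsection{Completing the Proof}

Write $B=B(D,f,a,K)$. Suppose first that $K\le D/2$. Lemma~\ref{lem:rem} gives $\sum_{k\le K}|R_k|\lesssim\eps\Lambda(K)$. Since $\eps\le D^{-1/2}$, Lemma~\ref{lem:lead} yields $KB\asymp\Lambda(K)$ for large $D$. The second term in the theorem is dominated by the first, because $\Lambda(K)/K\ge a_*/(fD)$.

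Now let $K>D/2$. Lemmas~\ref{lem:rem} and~\ref{lem:lead} give
\[
KB\lesssim\Lambda(L)+\eps\mu/f,\qquad \Lambda(L)\lesssim KB+\eps\mu/f .
\]
The mean $\E[\one_k]$ depends only on the shifted location vector. So the bias with $K$ hashes, averaged over the $D$ rotations of a pair, equals the bias of that pair with $D$ hashes. Hence $B\ge B(D,f,a,D)$, and Lemma~\ref{lem:full} gives $KB\gtrsim\eps\mu/f$. Together with the two displayed inequalities, this shows $KB\asymp\Lambda(L)+\eps\mu/f$.\qed

\section{Proofs of Corollary~\ref{cor:global} and Theorem~\ref{thm:rs}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
We always have $\Lambda(L)\le\min\{L/\sqrt D,1\}$ and $\eps\mu/(fD)\le D^{-3/2}$. Both bounds are attained up to constants at $a=b=\lfloor\sqrt D\rfloor$. Hence $B(D,K)\asymp K^{-1}\min\{L/\sqrt D,1\}+D^{-3/2}$. Considering $K\le D/2$ and $K>D/2$ separately gives the stated order.

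\vspace{0.05in}
(i) By Lemma~\ref{lem:rem}, $|R_k|\lesssim\eps^2\le1/D$, so only $A_k$ matters. By Lemma~\ref{lem:lead} and rotation, $|A_k|\le\Lambda(1)\le\eps$. This is at most $0.1/\sqrt D$ unless $\sqrt D/10\le f\le10\sqrt D$. In that range put $y=af/D$. Then $q(D,f,a)=e^{-y}+o(1)$ uniformly, and $\sqrt D/f=\sqrt{J/y}$. Since $g$ is non-negative and non-increasing, \eqref{eq:g} gives
\[
\sqrt D\,A_k\le\sqrt D\,\frac{(1-J)(1-q(D,f,a))}{f-1}=(1-J)\sqrt J\ \frac{1-e^{-y}}{\sqrt y}+o(1).
\]
The same argument bounds $-A_k$, with $a$ and $b$ exchanged. The maximum of $(1-J)\sqrt J$ is $2/(3\sqrt3)$, at $J=1/3$. This proves the upper bound.

For the lower bound, let $y_0$ maximize $(1-e^{-y})/\sqrt y$. Take $a=\lfloor\sqrt{y_0D/3}\rfloor$, $f=3a$ and $\cB_1=[a]$, and let $\cB_2$ be an interval starting at $\lceil D/2\rceil$. For $k\le K$, we have $\sum_{i\in\cB_1}g(i+k)\ge\sum_{x\le a}g(x)-K$, and $g(i+k)\le2^{1-f}$ for $i\in\cB_2$. So the displayed bound is attained up to $o(1)$, uniformly in $k\le K$.

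\vspace{0.05in}
(ii) Now $\sum_k|R_k|=o(1)$. By~\eqref{eq:S},
\[
\Big|\sum_{k\le K}A_k\Big|\le\frac f{4(f-1)}\min\Big\{\frac{Kf}D,1\Big\}\le\frac14+o(1).
\]
The last step is uniform in $f$, as one sees by treating $f\le\sqrt{D/K}$ and $f>\sqrt{D/K}$ separately. For the lower bound, take $a=b=\lfloor\sqrt D\rfloor$ and $\cB_1=\{D-a+1,\dots,D\}$, and let $\cB_2$ be an interval starting at $\lceil D/2\rceil$. Then $\Gamma\ge\ell(1-q(D,f,K-a))=(1-o(1))\ell$ on $\cB_1$, and $\Gamma\le K2^{1-f}$ on $\cB_2$. So~\eqref{eq:S} tends to $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
Each shift $k_0+k$ is uniform on $[D]$ and independent of $\pi$. Hence $\E[\hat J_{\rm rs}]=\frac1D\sum_{k=1}^D\E[\one_k]$, and the claims on the bias are Theorem~\ref{thm:sharp} and Corollary~\ref{cor:global} at $K=D$.

The permutation $\pi'=\pi_{\to k_0}$ is uniform and independent of $k_0$, and
\[
\pi_{\to(k_0+k)}(\pi(i))=\pi'_{\to k}(\pi'(i+k_0)).
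\]
Given $k_0$, the estimator $\hat J_{\rm rs}$ therefore has the law of $\hat J_{\pi,\pi}$ on the pair rotated by $k_0$. Its mean square error is an average of mean square errors of $\hat J_{\pi,\pi}$ on $(D,f,a)$-pairs.
\end{proof}

\end{document}
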